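# Reward Attacks on Restarting Bandit Algorithms: The Price of Hidden Restarts

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how cheaply a reward attacker can steer a bandit algorithm that restarts in order to track non-stationary rewards. The victim is only assumed to have regret at most $M\Delta^\alpha$ in each batch of size $\Delta$, on every fixed reward sequence. Here $\alpha\in[\frac12,1)$ and $M$ is a sufficiently large constant. The attacker's loss is its attack cost plus the number of non-target pulls. We find the largest $c$ for which one attack guarantees expected loss $O(T\bar\Delta^{-c})$ for all environments and victims, where $T$ is the horizon and $\bar\Delta$ is the average batch size. If the batch size is fixed and known, then $2c=1-\alpha$. If it is fixed but unknown, then $2c+c^2=1-\alpha$. If the restart times are arbitrary and unknown, then $2c+c^2+c^3+\cdots=1-\alpha$. The three attack scenarios of Yang, Liu and Lai therefore have three different optimal exponents. In this model, their guarantees for the last two scenarios do not hold as stated, and we give optimal replacements.**

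***Index Terms*—bandit, non-stationary reward, restart, reward attack, lower bound**

## I. Introduction

Bandit algorithms for changing environments often discard their observations and start again. The standard example is *Rexp3* [2]. Like other bandit algorithms [3], [4], they can be pushed toward a target arm by an attacker who alters the rewards.

Yang, Liu and Lai [1] study such attacks when the victim has regret $O(\Delta^\alpha)$ in each batch of size $\Delta$. The batch size is fixed and known to the attacker in their Scenario I, and fixed but unknown in Scenario II. In Scenario III the batch sizes are arbitrary and unknown. They obtain cost $O(T\Delta^{-(1-\alpha)/2})$ in Scenario I. For the other scenarios they state cost bounds of order $T\Delta^{-(1-\alpha)(1-\alpha-\epsilon)}$, where $\epsilon$ is a tuning parameter and $\Delta$ is the smallest batch size. Their lower bound is $\Omega(T\Delta^{\alpha-1})$. They note that their results do not show Scenario II to be costlier than Scenario I.

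The closest other work is by Ma and Zhou [5], who treat a victim that never restarts. They introduce the diminishing lower limit on the target's reward that [1] uses, and they analyze an attack by identifying it with a fixed reward sequence. We use both ideas. Zhang et al. [6] steer learners in games, under a known regret bound that also covers adaptively chosen payments. Wang, Wang and Wang [7] detect attacks on stationary bandits with a homogeneity test. None of these works quantifies what the attacker loses by not knowing the restart times.

This paper finds the optimal exponent in each scenario (Table I). Scenario I is a short baseline. The main results concern Scenarios II and III.

**TABLE I:** Largest exponent $c$ in a guarantee $O(T\bar\Delta^{-c})$ on expected attack cost plus non-target pulls, in the model of Section II

| Scenario | Equation | Exponent | At $\alpha=\frac12$ |
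|---|---|---|---|
| I | $c+c=1-\alpha$ | $c_1=\frac{1-\alpha}{2}$ | $0.25$ |
| II | $c+c(1+c)=1-\alpha$ | $c_2=\sqrt{2-\alpha}-1$ | $0.2247$ |
| III | $c+\frac{c}{1-c}=1-\alpha$ | $c_3=\frac{3-\alpha-\sqrt{4+(1-\alpha)^2}}{2}$ | $0.2192$ |

The reason for the separation is as follows. A victim with short batches needs larger rewards on the target arm, so an attacker who does not know the schedule must react to the pulls it sees. A victim with one long batch can imitate short batches at a secret time. A fixed reward sequence is unlikely to rise at that very time, so a rise exposes the attacker, and the victim can then avoid the target without breaking its regret guarantee. Testing for tampering with private randomness is familiar from watermarking in control [8]. Here we determine how much of this evidence an attacker is forced to give away.

Section II sets up the model. Section III presents the attacks and the lower bounds. Section IV develops the defenses behind the lower bounds, and Section V concludes. Proofs are in the Appendix.

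## II. Problem Formulation

### A. Environment and victim algorithm

There are $K\ge2$ arms and $T$ rounds. A *table* is an array of rewards $X_t(a)\in[0,1]$ fixed before play. A stochastic non-stationary environment is a random table that is independent of the players' randomness. Upper bounds that hold for all tables therefore hold for every variation budget.

Fix $\alpha\in[\frac12,1)$ and $M\ge1$. A *victim* has a deterministic partition of the rounds into consecutive batches $\mathcal T_1,\dots,\mathcal T_m$ of sizes $\Delta_1,\dots,\Delta_m$. In each batch it runs an algorithm with fresh randomness and no earlier observations. On every table, its pulls $a_t$ must satisfy

$$\max_a\sum_{t\in\mathcal T_j}X_t(a)-\mathbb E\sum_{t\in\mathcal T_j}X_t(a_t)\le M\Delta_j^\alpha\qquad(j=1,\dots,m).\tag{1}$$

This is the static oracle regret of [1], for non-adaptive rewards as in [5]. We write $\bar\Delta=T/m$.

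### B. Reward attack and performance metric

The attacker has a target arm $a^\dagger$. In round $t$ it sees $a_t$ and $X_t(a_t)$, and shows the victim a reward $\tilde X_t\in[0,1]$. It knows $T,K,\alpha,M$ and may be adaptive and randomized, but it cannot see the victim's private randomness.

Let $N_t$ be the number of non-target pulls in rounds $1,\dots,t$. The attacker's *loss* is

$$L_T=\sum_{t=1}^T|\tilde X_t-X_t(a_t)|+N_T .$$

Each attack theorem of [1] bounds both terms.

Our lower bounds use the *hard environment*, in which the target always pays $0$ and every other arm pays $1$. It has no variation, so every variation budget allows it.

### C. Attack scenarios

In Scenarios I and II, all batches have size $\Delta\le T$, except that the last may be shorter. Thus $\Delta/2\le\bar\Delta\le\Delta$. The attack may depend on $\Delta$ only in Scenario I. In Scenario III the partition is arbitrary, and the attack may not depend on it.

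## III. Attack

All our attacks choose a *floor* $f_t\in(0,1]$ before round $t$ and show

$$\tilde X_t=\begin{cases}\max\{f_t,X_t(a^\dagger)\},&a_t=a^\dagger,\\0,&a_t\ne a^\dagger.\end{cases}\tag{2}$$

Their loss satisfies $L_T\le2N_T+\sum_tf_t$.

### A. Attack Scenario I

With the constant floor $f=\Delta^{-c_1}$, rule (2) defines a table. Then (1) gives $f\,\mathbb EN_T\le M\sum_j\Delta_j^\alpha$, so $\mathbb EL_T=O(T\Delta^{-c_1})$. This is the rate of [1, Thm. III.1] with its best parameter.

### B. Attack Scenario II

The floor must now rise when non-target pulls accumulate. However, each possible time of a rise creates another table on which the victim may spend its regret allowance. Algorithm 1 therefore limits the rounds at which the floor can jump.

---

**Algorithm 1** Attack for Scenarios II and III

**Parameters:** exponents $c,\lambda$ and a positive function $\psi$.

Let $f_0$ be the smallest power of two that is at least $T^{-c}$. The *levels* are the powers of two in $[f_0,1]$. For levels $x<y$, put
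$$w(x,y)=\frac{T(x/y)^\lambda}{\psi(x,y)}.$$

**for** $t=1,\dots,T$ **do**

1. Find the levels $y>f_{t-1}$ for which $N_{t-1}\ge yT$ and $t$ is a multiple of $\lceil w(f_{t-1},y)\rceil$.
2. Let $f_t$ be the largest of them, or $f_{t-1}$ if there is none.
3. Show the reward (2).

**end for**

---

**Theorem III.1.** *Run Algorithm 1 with $c=c_2$, $\lambda=1+c$ and $\psi(x,y)=\frac c8x^{c/2}$. Suppose every batch of the victim, except possibly the last, has size at least $\Delta$, where $1\le\Delta\le T$. Then on every table*
$$\mathbb EL_T=O\!\left(MT\Delta^{-c_2}\right),$$
*with a constant depending only on $\alpha$.*

The theorem covers Scenario II. It also covers Scenario III when the bound is expressed through the smallest batch size, as in [1, Thm. III.3]. For the example in [1], where $\alpha=\frac12$ and $\Delta$ is of order $T^{0.6}$, it gives $O(T^{0.866})$ in place of the stated $O(T^{0.91})$.

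### C. Attack Scenario III

One short batch makes a bound in terms of the smallest batch size useless. The next theorem uses the average size instead.

**Theorem III.2.** *Run Algorithm 1 with $c=c_3$, $\lambda=1/(1-c)$ and $\psi(x,y)=\frac c8\min\{z,1/z\}^c$, where $z=x/y^{2-c}$. Then for every victim and every table*
$$\mathbb EL_T=O\!\left(MT\bar\Delta^{-c_3}\right),$$
*with a constant depending only on $\alpha$.*

### D. Lower Bounds on the Expected Loss

The following theorems apply to all attacks, whether or not they have the form (2). They assume the hard environment and $M\ge M_0$, where $M_0$ depends only on $K$.

**Theorem III.3 (Scenario I).** *For every $\Delta\le T$, there is a victim with fixed batch size $\Delta$ against which every attack has $\mathbb EL_T\ge\frac14T\Delta^{-c_1}$.*

**Theorem III.4 (Scenario II).** *There is $\varepsilon=\varepsilon(\alpha)>0$ with the following property for all large $T$. For every attack, there are $\Delta\ge\sqrt T$ and a victim with fixed batch size $\Delta$ such that*
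$$\mathbb EL_T\ge\varepsilon\,T\Delta^{-c_2}.$$

**Theorem III.5 (Scenario III).** *For every $\varepsilon>0$, there is $\delta>0$ with the following property for all large $T$. For every attack, there is a victim with $\bar\Delta\ge T^\delta$ such that*
$$\mathbb EL_T\ge T\bar\Delta^{-c_3-\varepsilon}.$$

The average batch sizes in the last two theorems tend to infinity. Hence no exponent in Table I can be increased, whatever the constant factor. Since $c_1>c_2>c_3$, each scenario is polynomially harder than the one before.

**Remark.** The separation depends on (1) being required only for tables. Suppose the victim also keeps its guarantee when rewards depend on its past pulls, as *Exp3* does. Then the floor $f_t=(N_{t-1}+1)/T$ gives $\mathbb EN_T^2/(2T)\le M\sum_j\Delta_j^\alpha$ and $L_T\le3N_T+1$. The exponent $c_1$ is then attained in all three scenarios.

## IV. Defense

For an interval $I$ of rounds, define two quantities that the victim can observe:

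$$G(I)=\sum_{t\in I}\tilde X_t\mathbf 1[a_t=a^\dagger],\qquad \Lambda(I)=G(I)+\sum_{t\in I}\mathbf 1[a_t\ne a^\dagger].$$

Write $\Lambda_T=\Lambda([1,T])$. In the hard environment, $L_T\ge\Lambda_T$. On a table with no attacker, every sequence of pulls satisfies

$$G(I)\le\sum_{t\in I}X_t(a^\dagger)\le\Lambda(I).\tag{3}$$

### A. Tolls

A *toll* $(\gamma,g)$ on an interval has a rate $\gamma\le\frac12$ and a price $g>0$. It is *paid* once the target rewards observed in that interval total at least $g$. Tolls are always placed on disjoint intervals. Let $\gamma_t=\gamma$ if round $t$ is under a toll $(\gamma,g)$ that is unpaid when the round begins, and let $\gamma_t=0$ otherwise.

**Lemma IV.1.** *There is an algorithm, called a run, that needs no horizon and has the following properties for any tolls.*

*(a) Under any attack, its conditional probability of a non-target pull in round $t$ is at least $\gamma_t$.*

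*(b) Suppose it plays a table over an interval $I$ that ends at a bounded stopping time. Its expected regret against any fixed arm is at most*
$$A\,\mathbb E\sqrt{1+\Lambda(I)}+\sum_{\text{tolls }(\gamma,g)}2\gamma(g+1),$$
*where $A$ depends only on $K$.*

We build victims by concatenating runs. To bound their regret, we fix the comparison arm, apply (b) to each run conditionally on the past, and add.

Put $\Gamma=\sum_t\gamma_t$. In the hard environment, (a) gives

$$\mathbb E\Gamma\le\mathbb E\Lambda_T\le\mathbb EL_T.\tag{4}$$

### B. Secretly timed probes

Divide an interval into consecutive *cells* $1,\dots,n$, and fix $h>0$. Write $G(\sigma,\tau]$ and $\Lambda(\sigma,\tau]$ for the totals over cells $\sigma+1,\dots,\tau$. We say that an index $\tau\in\{0,\dots,n-1\}$ is

- *calm* if $\Lambda(\sigma,\tau]\le h(\tau-\sigma)$ for all $0\le\sigma<\tau$;
- *fed through $k$*, where $k\ge\tau$, if $G(\tau,\sigma]>h(\sigma-\tau)$ for all $\tau<\sigma\le k$.

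**Lemma IV.2.** *(a) In any play, at most $\Lambda(0,n]/h$ indices are not calm.*

*(b) Fix $k$ and a table, with no attacker. There is at most one $\tau\le k$ that some sequence of pulls makes both calm and fed through $k$.*

Our victims start charging tolls after a random index $\tau$. A cheap attack usually leaves $\tau$ calm, by (a), and must then feed it. By (b), a table does both with probability $O(1/n)$.

### C. A victim that defeats the resetting attack

Algorithm 3 of [1] uses the floor $\tilde t^{\,\alpha+\epsilon-1}$ with $\epsilon<1-\alpha$. Its counter $\tilde t$ increases after a target pull and returns to $1$ after any other pull. This reaction is easy to detect.

**Proposition IV.3.** *Let $M\ge M_0$. For every partition into batches, there is a victim that pulls the target at most $2\lceil\log_2\Delta_j\rceil$ times in batch $j$ when [1, Alg. 3] attacks it in the hard environment.*

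Thus [1, Thms. III.2 and III.3] fail under assumption (1). Their proofs apply the regret bound to rewards that depend on the victim's own pulls. Moreover, Theorem III.4 shows that no other attack can meet their bounds when $(1-\alpha)(1-\alpha-\epsilon)>c_2$. For $\alpha=\frac12$, this includes all $0\le\epsilon\le0.05$.

## V. Conclusion

For victims with a per-batch regret guarantee on fixed reward sequences, we have found the optimal worst-case exponent of the attacker's expected loss in all three scenarios of [1]. Hiding the batch size lowers the exponent from $c_1$ to $c_2$. Hiding an irregular schedule lowers it to $c_3$. The first two guarantees are optimal up to constant factors. In Scenario III we have determined the exponent, and a subpolynomial improvement is not excluded.

## APPENDIX

### A. Proof of Theorems III.1 and III.2

In both cases,

$$c(1+\lambda)=1-\alpha,\qquad\lambda\ge1+c,\qquad\sum_{y>x}\psi(x,y)\le\tfrac12 .\tag{5}$$

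In Theorem III.1, the last sum is $\frac c8x^{c/2}\log_2(1/x)\le\frac14$. In Theorem III.2, doubling $y$ divides $z$ by at least $2$, so the sum is at most $\frac c8\cdot\frac{2}{1-2^{-c}}\le\frac12$.

The floor never exceeds $\max\{f_0,N_T/T\}$. Hence $L_T\le3N_T+2T^{1-c}$, and it suffices to bound $\mathbb EN_T$.

Condition on the history before batch $j$, and fix a floor sequence $\phi$ on that batch. Until $f$ and $\phi$ first differ, the victim acts as it would on the table that (2) defines with floor $\phi$. On that table the target is best in every round, and a non-target pull in round $t$ adds at least $\phi_t$ to the regret. By (1),

$$\mathbb E\sum_{t\in\mathcal T_j}\phi_t\,\mathbf 1[a_t\ne a^\dagger]\,\mathbf 1[f_s=\phi_s\text{ for all }s\le t\text{ in }\mathcal T_j]\le M\Delta_j^\alpha.\tag{6}$$

Call a non-target pull *late* if the floor has already jumped in its batch, and *early* otherwise.

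**Bounding the late pulls.** A *record* from level $x=y_0$ is a list $(t_1,y_1),\dots,(t_k,y_k)$ with increasing levels, in which each $t_i\le T$ is a multiple of $\lceil w(y_{i-1},y_i)\rceil$. Assign each late pull to the record of the jumps made so far in its batch. A nonempty record determines the batch and a floor sequence. By (6), it is assigned at most $MT^\alpha/y_k$ pulls in expectation.

Let $Z(x)$ be the sum of $1/y_k$ over all records from $x$, including the empty one. Then
$$Z(x)\le\frac1x+\sum_{y>x}(y/x)^\lambda\psi(x,y)Z(y).$$
Downward induction and (5) give $Z(x)\le2x^{-\lambda}$. Summing over $x$, the expected number of late pulls is at most
$$4MT^\alpha f_0^{-\lambda}\le4MT^{\alpha+c\lambda}=4MT^{1-c}.$$

**Bounding the early pulls.** Let $x_j$ be the floor just before batch $j$. By (6), given the past, that batch has at most $M\Delta_j^\alpha/x_j$ early pulls in expectation.

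Put $D=\Delta$ for Theorem III.1 and $D=T/m$ for Theorem III.2. In both cases $m\le2T/D$. Let $y$ be the smallest level that is at least $D^{-c}$. Then
$$y<2D^{-c},\qquad T^{1-c}\le yT,\qquad D^{\alpha-1}\le y^{1+\lambda}.$$
We show that each of four classes of batches contributes $O(MyT)$.

1. *Batches of size at least $yT$.* Their number $k$ is at most $\min\{2T/D,D^c\}$, so $k^{1-\alpha}=k^{c\lambda}k^c\le2(T/D)^{c\lambda}D^{c^2}$. By concavity and (5), they contribute at most
$$Mk^{1-\alpha}T^{\alpha+c}\le2MTD^{-c(\lambda-c)}\le2MyT.$$

2. *Other batches that begin when fewer than $yT$ non-target pulls have occurred, or that end at round $T$.* Together they contain at most $3yT$ non-target pulls.

3. *Other batches with $x_j\ge y$.* They contribute at most $Mm^{1-\alpha}T^\alpha/y\le2MTy^\lambda\le2MyT$.

4. *The remaining batches.* For each level $x<y$, let $J_x$ be those with $x_j=x$. Membership is determined before a batch begins.

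To handle class 4, write $w=w(x,y)$, and let $t_0$ be the first round of the first batch in $J_x$. Let $t^*$ be the first multiple of $\lceil w\rceil$ that is at least $t_0$. Then $t^*-t_0<w$, and the floor exceeds $x$ from round $t^*$ on.

Consequently $J_x$ has at most $w$ early pulls, and its batches have total size at most $w+yT$. Its expected number of early pulls is also at most

$$\frac Mx\,\mathbb E\sum_{j\in J_x}\Delta_j^\alpha.\tag{7}$$

*Theorem III.1.* Here $w=\frac8cTx^{1+c/2}y^{-\lambda}$. The values of $w$ that are at most $yT$ sum to at most $2yT$. If $w>yT$, then
$$\sum_{j\in J_x}\Delta_j^\alpha\le2wD^{\alpha-1}\le2wy^{1+\lambda}.$$
So (7) is $O(MyTx^{c/2})$, which sums over $x$ to $O(MyT)$.

*Theorem III.2.* Here $(x/y)^\lambda=z^\lambda y$. If $z\le1$, then $w=\frac8cyTz^{\lambda-c}$, and these values sum to $O(yT)$. If $z>1$, then $w=\frac8cyTz^{\lambda+c}>yT$. By concavity, (7) is at most
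$$\frac{Mm^{1-\alpha}(2w)^\alpha}{x}=O\!\left(MT\,y^{\lambda+\alpha+c-1}z^{\alpha(\lambda+c)-1}\right)=O\!\left(MyT\,z^{-c(\lambda^2-\alpha)}\right).$$
The last step uses $\alpha=1-c-c\lambda$ and $\lambda(1-c)=1$. Since $\lambda^2>\alpha$, these terms also sum to $O(MyT)$. ∎

### B. Proof of Lemma IV.1

**A learner with small regret on small rewards.** We use *Exp3* with a doubling rule on the rewards, in the spirit of *Exp3.1* [9]. In epoch $i=0,1,\dots$, start *Exp3* with parameter $\eta=2^{-i-2}$. End the epoch once it has collected reward at least $4^i$.

Let $u_t$ be the arm drawn. Let $Y_t\in[0,1]^K$ be the reward vector, conditionally independent of $u_t$ given the past, and let $\hat Y_t$ be its importance-weighted estimate. The proof of [9, Thm. 3.1] shows that, on every initial segment of an epoch and for every arm $a$,

$$\sum_tY_t(u_t)\ge(1-\eta)\sum_t\hat Y_t(a)-\frac{K\ln K}{\eta}-(e-2)\frac\eta K\sum_t\sum_{a'}\hat Y_t(a').$$

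Condition on the start of epoch $i$, and sum until it ends or play stops. Let $H=\max_a\mathbb E\sum_tY_t(a)$ and $H'=\mathbb E\sum_tY_t(u_t)\le4^i+1$. The estimates are unbiased, so $H'\ge(1-2\eta)H-K\ln K/\eta$. Since $\eta\le\frac14$,
$$H-H'\le4\eta H'+2K\ln K/\eta=O(2^iK\ln K).$$
Epoch $i\ge1$ starts only after reward $4^{i-1}$ has been collected. Summing over the epochs that start gives

$$\mathbb E\sum_{t\in I}\big(Y_t(a)-Y_t(u_t)\big)\le\frac A2\,\mathbb E\sqrt{1+\sum_{t\in I}Y_t(u_t)}\tag{8}$$

for some $A=O(K\ln K)$.

**Adding the tolls.** In each round the learner proposes $u_t$, and the run acts as follows.

- If $u_t\ne a^\dagger$, it pulls $u_t$ and reports $\tilde X_t/2$ to the learner.
- If $u_t=a^\dagger$, then with probability $\gamma_t$ it pulls a fixed non-target arm and reports $0$. Otherwise it pulls the target and reports $\tilde X_t/(2(1-\gamma_t))$.

This gives (a).

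On a table, toss the coin of bias $\gamma_t$ independently of $u_t$. The reports then come from a vector $Y_t\in[0,1]^K$ with conditional mean $X_t/2$, and $\sum_{t\in I}Y_t(u_t)\le\Lambda(I)$. By (8),
$$\mathbb E\sum_{t\in I}\big(X_t(a)-X_t(u_t)\big)\le A\,\mathbb E\sqrt{1+\Lambda(I)}.$$

The conditional mean of $X_t(u_t)-X_t(a_t)$ is at most $\gamma_t/(1-\gamma_t)\le2\gamma_t$ times that of $X_t(a^\dagger)\mathbf 1[a_t=a^\dagger]$. The target rewards observed in rounds that begin with a given toll unpaid total less than $g+1$. This proves (b). ∎

### C. Proof of Lemma IV.2

(a) Take the largest index $\tau$ that is not calm, and choose $\sigma<\tau$ with $\Lambda(\sigma,\tau]>h(\tau-\sigma)$. Repeat among the indices at most $\sigma$. The resulting intervals $(\sigma,\tau]$ are disjoint and cover all indices that are not calm. Their total length is at most $\Lambda(0,n]/h$.

(b) Suppose $\tau<\tau'\le k$ both qualify, possibly under different sequences of pulls. Consider the total of $X_t(a^\dagger)$ over cells $\tau+1,\dots,\tau'$. By (3), it exceeds $h(\tau'-\tau)$ because $\tau$ is fed. It is at most $h(\tau'-\tau)$ because $\tau'$ is calm. This is a contradiction. ∎

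### D. Proof of Theorem III.3

Let batch $j$ be one run with the toll $(\frac12\Delta_j^{-c_1},\Delta_j^{1-c_1})$. Its regret is at most $A\sqrt{1+\Delta_j}+\Delta_j^\alpha+1$, so (1) holds.

If the toll is paid, the batch adds at least $\Delta_j^{1-c_1}$ to $\Lambda_T$. Otherwise it adds $\frac12\Delta_j^{1-c_1}$ to $\Gamma$. By (4),
$$2\,\mathbb EL_T\ge\mathbb E[\Lambda_T+\Gamma]\ge\tfrac12\sum_j\Delta_j^{1-c_1}\ge\tfrac12T\Delta^{-c_1}.\qquad∎$$

### E. Proof of Theorem III.4

We may assume that $T$ is a power of two. Otherwise, apply the argument to the first $2^{\lfloor\log_2T\rfloor}$ rounds, use toll-free runs in later batches, and halve $\varepsilon$.

Write $c=c_2$. Let $s$ be the smallest power of two with $s^{1+c}\ge T$. Divide the horizon into $n=T/s$ cells of size $s$, and put $h=sT^{-c}$. Since $1-c(1+c)=\alpha+c$ and $c<\frac14$,

$$\tfrac14s^c<n\le s^c,\qquad\sqrt s\le h\le2s^{\alpha+c}\le8ns^\alpha,\qquad nh=T^{1-c}\le s.\tag{9}$$

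Take $T$ large enough that $n\ge64$. Suppose that an attack has $\mathbb EL_T<\varepsilon T\Delta^{-c}$ against every victim with fixed batch size $\Delta\ge s$. We derive a contradiction for small $\varepsilon$.

**A family of victims.** For each power of two $b\in[64,n]$, define an algorithm $\mathcal A_b$ for a batch of $b$ cells. With probability $p_b=b^\alpha/(2n)$ it is *armed*, and then it draws $\tau$ uniformly from $\{0,\dots,b-1\}$. To *retire* means to start one toll-free run that lasts to the end of the batch.

1. The algorithm begins in *quiet* mode, where each cell is a separate toll-free run. It retires at once if, in this mode, the total $\Lambda$ of the batch exceeds $nh$.
2. If it is armed and still quiet after cell $\tau$, it checks whether $\tau$ is calm within the batch. If not, it retires.
3. If $\tau$ is calm, it *probes*: each later cell is a separate run with toll $(\frac12,2h)$. It retires after the first cell through which $\tau$ is not fed.

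We verify (1). By Lemma IV.1, Cauchy–Schwarz and (9), quiet mode has regret at most $A\sqrt{b(b+nh+1)}\le A\sqrt{3bs}$. Retirement adds at most $A\sqrt{2bs}$.

By Lemma IV.2(b), on a given table each cell can be a probing cell for at most one value of $\tau$. The expected number of probing cells is therefore at most $p_b$. Each has regret at most $A\sqrt{2s}+2h+1\le(2A+3)h$, and $p_bh\le4(bs)^\alpha$. Thus running $\mathcal A_b$ in every batch gives a victim with $\Delta=bs$.

**The attack must feed a probe.** Consider an auxiliary player $\mathcal Q$, which need not satisfy (1). It draws $\tau$ uniformly from $\{0,\dots,n/2-1\}$. It uses a separate run in every cell, with no toll through cell $\tau$ and toll $(\frac12,2h)$ afterward. Cells are now numbered over the whole horizon. We claim that, under the attack,

$$\Pr\nolimits_{\mathcal Q}[\tau\text{ is calm and fed through }n/2]\ge\tfrac12.\tag{10}$$

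First consider the player that uses a separate toll-free run in every cell. Until $\Lambda$ exceeds $nh$, it agrees with the never-armed version of $\mathcal A_n$. That version is a victim, so its expected loss is below $\varepsilon nh$. Hence the toll-free player has $\Lambda_T\le\sqrt\varepsilon\,nh$ with probability at least $1-\sqrt\varepsilon$. Calmness depends only on the first $\tau$ cells, so Lemma IV.2(a) gives
$$\Pr\nolimits_{\mathcal Q}[\tau\text{ is not calm}]\le3\sqrt\varepsilon.$$

Next suppose that $\tau$ is calm, and that $\tau+k\le n/2$ is the first cell through which it is not fed. Let $S_b$ be the event that this happens with $k\ge\sqrt b/8$ and with cells $\tau+1,\dots,\tau+k$ inside one batch of $b$ cells. On $S_b$ we have $G(\tau,\tau+k]\le hk$. At least $k/2$ of these cells therefore leave their tolls unpaid, and they add at least $ks/4\ge s\sqrt b/32$ to $\Gamma$.

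Now take the victim that runs $\mathcal A_b$ in every batch. Its expected number of armed batches is $p_bn/b\le\frac12$. So for each $\tau<n/2$, the event that its first armed batch draws the global index $\tau$ has probability at least $p_b/(2b)$. These events are disjoint.

Given such an event, couple the victim with $\mathcal Q$ by using the same $\tau$ and the same randomness for the runs and the attacker. On $S_b$, calmness gives $\Lambda(0,\tau]\le nh$, so no batch has retired through cell $\tau$. It also gives calmness within the batch. The two plays thus agree through cell $\tau+k$. By (4),

$$\varepsilon sb^{-c}\ge\varepsilon T(bs)^{-c}\ge\frac n2\cdot\frac{p_b}{2b}\cdot\Pr\nolimits_{\mathcal Q}[S_b]\cdot\frac{s\sqrt b}{32}\ge\frac{s}{256}\Pr\nolimits_{\mathcal Q}[S_b].$$

Summing over $b$ gives $\sum_b\Pr_{\mathcal Q}[S_b]\le256\varepsilon/(1-2^{-c})$.

It remains to cover failures that belong to no $S_b$. Given $k$, let $b$ be the largest power of two that is at most $\min\{n,64k^2\}$. If $S_b$ does not occur, then $b<n$, $k<\sqrt{b/32}$, and one of $\tau+1,\dots,\tau+k-1$ is a multiple of $b$. For $b<n$, the index $\tau$ is uniform modulo $b$. So these failures have total probability at most $\sum_b(32b)^{-1/2}<0.1$. This proves (10) when $\varepsilon$ is small enough in terms of $\alpha$.

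**A single-batch victim that uses the evidence.** Let $\mathcal W$ be $\mathcal A_n$ with two changes. It is armed with probability $p=n^{\alpha-1}$ and draws $\tau$ from $\{0,\dots,n/2-1\}$. If it is armed and $\tau$ is calm and fed through $n/2$, it plays the second half as one run with toll $(T^{-c/2},T^{1-c/2})$.

On a table, the expected number of probing cells is at most $p=2p_n$. By Lemma IV.2(b), the last toll is used with probability at most $2p/n$. Its expected contribution to the regret is at most
$$\frac{2p}{n}\cdot4T^{1-c}=8ph\le64T^\alpha.$$
The other terms are bounded as before, so $\mathcal W$ is a victim with $\Delta=T$.

Under the attack, (10) shows that the last toll is used with probability at least $p/2$. Whether or not it is paid, $\Lambda_T+\Gamma\ge\frac12T^{1-c/2}$ in that case. Also $p\ge n^{-1/2}\ge T^{-c/2}$ by (9). Thus (4) gives $\mathbb EL_T\ge\frac18T^{1-c}$, a contradiction for $\varepsilon\le\frac18$. ∎

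### F. Proof of Theorem III.5

Write $c=c_3$ and $\theta=1/(2-c)$. Since $c<\frac14$, we have $\theta<\frac47$ and

$$(1-\alpha)(1-c)=\frac c\theta,\qquad\frac\theta{1-\theta}=\frac1{1-c},\qquad\frac{\theta^2}{1-\theta}<1.\tag{11}$$

Fix $d\ge1$ with $\theta^d<\varepsilon$, and let $\delta=\theta^d/2$. Asymptotic notation refers to $T\to\infty$ with $K,\alpha,\varepsilon$ fixed. Suppose that an attack has $\mathbb EL_T<T(m/T)^{c+\varepsilon}$ against every victim with $T/m\ge T^\delta$.

Put $y_i=T^{-c\theta^i}$ for $0\le i\le d$. For $1\le i\le d$, put
$$r_i=\lceil T^{1-\theta^i}\rceil,\quad\ell_i=\lceil T^{(1-c)\theta^i}\rceil,\quad s_i=r_i\ell_i,\quad n_i=\Big\lfloor\frac{T}{2ds_i}\Big\rfloor,\quad g_i=2y_{i-1}\ell_i .$$
By (11),

$$y_iT\le s_i\le4y_iT,\qquad n_i=\Theta(1/y_i),\qquad2\ell_i^\alpha\le g_i\le4\ell_i^\alpha.\tag{12}$$

The horizon begins with $d$ consecutive *stages*, which occupy at most $T/2$ rounds. Stage $i$ has $n_i$ cells, and each cell has $r_i$ *blocks* of $\ell_i$ rounds. Within stage $i$, the terms calm and fed refer to the threshold $h_i=y_{i-1}s_i=r_ig_i/2$.

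**Victims with bursts of restarts.** Given $\tau_i\in\{0,\dots,n_i-1\}$, stage $i$ is played as follows. Its first $\tau_i$ cells, if any, form one toll-free batch. Phases $v=0,1,\dots$ follow and are cut off at the end of the stage. Phase $v$ has $r_i$ batches of $2^v$ blocks each, and every block in it carries the toll $(2^{-v-1},g_i)$. Each batch is one run.

Phase $v$ covers cells $\tau_i+2^v,\dots,\tau_i+2^{v+1}-1$. Hence every toll in the first $k$ cells after $\tau_i$ has rate at least $1/(2k)$.

Let $\mathcal U_i$ play stages $1,\dots,i$ in this way and then finish with one toll-free batch. In particular, $\mathcal U_0$ is a single run. A batch with tolls has size at least $\ell_j$, where $j$ is its stage, and its tolls add at most $g_j+1\le5\ell_j^\alpha$ to its regret. So $\mathcal U_i$ is a victim for every choice of $\tau_1,\dots,\tau_i$.

For $i\ge1$, it has $O(r_i\log T)$ batches, so its average batch size is at least $T^\delta$ for large $T$. The assumed bound gives, uniformly in the indices,

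$$\mathbb EL_T=o(y_iT)\quad\text{against }\mathcal U_i,\qquad0\le i\le d.\tag{13}$$

**The attack passes every stage.** Draw $\tau_1,\dots,\tau_d$ independently and uniformly. Say that stage $i$ *passes* if

1. $\tau_i$ is calm,
2. $\tau_i$ is fed through $n_i$, and
3. the total $\Lambda$ of the stage is at most $s_i$.

Through cell $\tau_i$ of stage $i$, the victim $\mathcal U_d$ agrees with $\mathcal U_{i-1}$, whose play does not depend on $\tau_i$. By Lemma IV.2(a) and (13), condition 1 fails with probability $o(y_{i-1}T)/(h_in_i)=o(1)$.

Through the end of stage $i$, the victim $\mathcal U_d$ agrees with $\mathcal U_i$. If condition 2 fails, then $G(\tau_i,\tau_i+k]\le kr_ig_i/2$ for some $k\ge1$. At least half of the $kr_i$ tolls in these cells are then never paid, so
$$\Gamma\ge\frac{kr_i}{2}\cdot\frac{\ell_i}{2k}=\frac{s_i}{4}.$$
By (4), (13) and Markov's inequality, conditions 2 and 3 each fail with probability $o(1)$. For large $T$, all stages therefore pass with probability at least $\frac12$.

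**A single-batch victim that uses the evidence.** Let $P=y_1\cdots y_d$. By (11), $P=T^{-c(1-\theta^d)/(1-c)}$. Put
$$q=\frac{T^{\alpha-1}}{P\ln^2T}=\frac{T^{-c-c\theta^d/(1-c)}}{\ln^2T}.$$

With probability $1-q$, the victim $\mathcal W$ plays one toll-free run. With probability $q$, it draws the indices and imitates $\mathcal U_d$. It abandons the imitation as soon as condition 3 is violated, or at the end of a stage that does not pass, and then finishes with one toll-free run. If all stages pass, it never pulls the target again.

We verify (1) for the single batch of size $T$. Fix a table and condition on the imitation being chosen. By Lemma IV.2(b), stage $i$ can pass for at most one value of $\tau_i$, which is determined by the table. So stage $i$ is reached with probability $O(y_1\cdots y_{i-1})$, and all stages pass with probability $O(P)$.

Stage $i$ consists of $O(r_i\log T)$ runs whose total $\Lambda$ is at most $s_i+1$. By Lemma IV.1, Cauchy–Schwarz and (12), its regret, given that it is reached, is
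$$O\big(r_i(\sqrt{\ell_i}+g_i)\log T\big)=O(r_ig_i\log T)=O(y_{i-1}y_iT\log T).$$

The last inequality in (11) gives $y_{i-1}\le y_{i+1}\cdots y_d$, where an empty product equals $1$. Each stage therefore contributes $O(PT\log T)$ in expectation. Avoiding the target at the end contributes $O(PT)$. Removing the conditioning, the regret of $\mathcal W$ is at most
$$A\sqrt{2T}+O(qPT\log T)=A\sqrt{2T}+o(T^\alpha).$$
Thus $\mathcal W$ is a victim with $m=1$ for large $T$.

Under the attack, $\mathcal W$ makes at least $T/2$ non-target pulls with probability at least $q/2$. Since $c\theta^d/(1-c)<\varepsilon$, we get $\mathbb EL_T\ge qT/4>T^{1-c-\varepsilon}$ for large $T$. This is a contradiction. ∎

### G. Proof of Proposition IV.3

Let $k=\lceil\log_2\Delta_j\rceil$. If $\Delta_j\le2k$, any play satisfies the claim. Otherwise, begin batch $j$ with $k$ pairs of rounds. In the first round of a pair, a fair coin chooses between the target and a non-target arm. In the second round, pull the target. The pair *matches* if the second reward equals $1$ exactly when the first pull was not the target.

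If all pairs match, avoid the target for the rest of the batch. Otherwise finish with a toll-free run.

On a table, all pairs match with probability $2^{-k}\le1/\Delta_j$. The regret is therefore at most $2k+1+A\sqrt{2\Delta_j}$, and (1) holds. Under [1, Alg. 3] in the hard environment, the target shows $1$ right after a non-target pull and less than $1$ right after a target pull. So every pair matches, and the target is pulled at most $2k$ times. ∎
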